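\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{\bf On the Degrees of Stability Attainable by Lipschitz\\
Time-Varying Feedback in Driftless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz feedback cannot make a nonholonomic system exponentially stable.
This paper determines what it can achieve instead. For a smooth, driftless,
bracket-generating system, we ask for a local estimate with decay of degree
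\(m\), meaning \(t^{-1/m}\) for \(m>0\) and exponential for \(m=0\), and with
overshoot of order \(\|x_0\|^\kappa\). For \(m>0\), under a constant-rank
condition, a Lipschitz time-varying feedback with this estimate exists if and
only if \(\kappa\le1/r(m)\), where \(r\) is a piecewise linear function
computed from Lie brackets at the origin. In particular, if the derived flag
has constant rank, the best attainable degree of stability is the length of
that flag. For \(m=0\) no constant-rank condition is needed, and the criterion
is \(\kappa<1/r(0)\), where \(r(0)\ge2\) is the degree of nonholonomy. Thus
Lipschitz feedback can produce uniform exponential convergence. The feedback
laws constructed are neither periodic nor smooth.
\end{abstract}

\section{Introduction}

How fast a system can be brought to rest is a basic question of feedback
design. A stabilizable linearization gives exponential stability. Wheeled
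vehicles and other nonholonomic systems do not have one. They admit no
continuous time-invariant stabilizer \cite{brockett}. They do admit smooth
time-periodic stabilizers \cite{coron}, but no Lipschitz feedback makes them
exponentially stable \cite{mcloskey}. These results exclude one rate without
identifying the best one that remains.

The gradation of Narter and Incer \cite{narter} makes the question precise.
For \(m>0\), a degree-\(m\) estimate in their sense bounds a solution by a
multiple of \(\min\{\|x_0\|,(t-t_0)^{-1/m}\}\). It therefore asks for two
things, a rate of decay and a transient proportional to the initial error.
For a nonholonomic system these demands compete.

The nonholonomic integrator shows why:
\[
 \dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2 .
\]
If \(\|u\|\le L\|x\|\), then \(|\dot x_3|\le L\|x\|^2\). A solution that spends
a time \(R^{-m}\) in a ball of radius \(R\) changes \(x_3\) by
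\(O(R^{2-m})\). To remove an error \(x_3=\rho\) with decay \(t^{-1/m}\),
\(0<m<1\), the state must first swing out to a distance of order
\(\rho^{1/(2-m)}\). The swing is proportional to \(\rho\) only when
\(m\) reaches \(1\).

Two difficulties separate this count from a general answer. First, the
amplitude of the swing is a fractional power of \(x_3\), so the obvious
feedback is not Lipschitz. Second, a long bracket can be generated by loops
nested on several time scales. Its cost then depends on how it is
parenthesized, and not only on its length.

\textbf{Contributions.}
We consider smooth driftless systems that are bracket generating at the origin,
and local estimates of degree \(m\) with overshoot \(\|x_0\|^\kappa\). A
recursion on brackets defines a number \(r(m)\ge1\). For \(m>0\), assuming that
the associated filtration has constant rank, we prove that a Lipschitz
time-varying feedback attains \((m,\kappa)\) exactly when \(\kappa\le1/r(m)\)
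(Theorem~\ref{thm:main}). For a derived flag of constant rank, it follows that
the optimal degree in the sense of \cite{narter} is the length of the flag
(Corollary~\ref{cor:degree}). For \(m=0\) and \(r(0)\ge2\), with no
constant-rank assumption, the exact condition is \(\kappa<1/r(0)\)
(Theorem~\ref{thm:exp}). The estimates we obtain are uniform in the initial
time. The necessary conditions apply in particular to smooth periodic feedback,
but sufficiency is not claimed for that smaller class.

\section{Related Work}

Coron \cite{coron} proved that controllable driftless systems have smooth
periodic stabilizers, without giving a rate. The slow convergence of such laws
is discussed in \cite{gurvits,samson}. A recent construction for systems with
degree of nonholonomy two is given in \cite{zg}.

The closest work is that of M'Closkey and Murray \cite{mcloskey}. In our
notation, they exclude the pair \((m,\kappa)=(0,1)\) for Lipschitz feedback.
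They recover exponential decay in a homogeneous norm by feedback that is not
Lipschitz at the origin, and Morin, Pomet and Samson \cite{mps} constructed such
feedback for general controllable driftless systems. Fast convergence has also
been obtained with sampled controls \cite{ms,zuyev,ghz}, and by injecting a
decaying signal that does not vanish at the origin \cite{tian}. Our feedback is
memoryless, vanishes at the origin, and has one Lipschitz constant for all
times. We know of no earlier matching upper and lower rate bounds for this
class.

The envelopes we use are those of \cite{narter}. Related estimates appear in
the theory of rational stability \cite{bacciotti,jagt}, and a power of
\(\|x_0\|\) is already allowed in \cite{bacciotti}. Those works analyze a given
vector field, whereas we optimize over feedback laws.

Several of our tools are classical. Adapted exponential coordinates and the
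ball--box theorem come from sub-Riemannian geometry \cite{hermes,bellaiche}.
High-order product formulas for brackets are used in \cite{laff,koseleff}, and
repeating a small maneuver in a confined space is the standard approach to
parking \cite{laumond}. Using one state coordinate to scale the others is
familiar from designs for chained systems such as \cite{tian}.

\section{Degree, Overshoot, and Bracket Order}

Consider
\begin{equation}\label{eq:sys}
 \dot x=\sum_{i=1}^k u_iX_i(x),\qquad x\in\R^n,\quad n\ge2,
\end{equation}
with \(X_1,\dots,X_k\) of class \(C^\infty\) near the origin. A \emph{bracket}
is one of the \(X_i\) or a formal expression \([Y,Z]\) in two brackets. Its
\emph{length} is the number of symbols \(X_i\) in it. Its \emph{depth} is \(0\)
for \(X_i\), and for \([Y,Z]\) it is one more than the larger of the depths of
\(Y\) and \(Z\). We always assume that the brackets span \(\R^n\) at the
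origin. We write \(a_+=\max\{a,0\}\).

A \emph{Lipschitz feedback} is a continuous map \(u(t,x)\), defined for
\(t\ge0\) and \(x\) in a fixed neighborhood of the origin, such that
\(u(t,0)=0\) and \(u\) is Lipschitz in \(x\) with a constant independent of
\(t\). Following \cite{narter}, let \(\phi_m^\alpha(t;\rho)\) solve
\(\dot z=-\alpha z^{1+m}\), \(z(0)=\rho\). Thus
\[
 \phi_0^\alpha(t;\rho)=\rho e^{-\alpha t},\qquad
 \phi_m^\alpha(t;\rho)=\rho\,(1+m\alpha\rho^mt)^{-1/m}\quad(m>0).
\]

\begin{definition}[\((m,\kappa)\) estimate]
Let \(m\ge0\) and \(\kappa>0\). A closed-loop system has an
\emph{\((m,\kappa)\) estimate} if for each \(t_0\ge0\) there are
\(c,\alpha,\delta>0\) such that
\begin{equation}\label{eq:est}
 \|x(t,t_0,x_0)\|\le c\,\phi_m^\alpha\bigl(t-t_0;\|x_0\|^\kappa\bigr)
 \qquad(t\ge t_0,\ \|x_0\|<\delta).
\end{equation}
The estimate is \emph{uniform} if \(c,\alpha,\delta\) do not depend on \(t_0\).
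\end{definition}

The case \(\kappa=1\) is the degree-\(m\) estimate of \cite{narter}. There, an
equilibrium is called (uniformly) degree-\(m\) stable when \(m\) is the least
degree of a (uniform) estimate. We next define the quantity that decides which
pairs feedback can attain.

\begin{definition}[Order and weight]
Fix \(m\ge0\). The \emph{order} \(\sigma\) and the \emph{weight} \(w\) of a
bracket are given by \(\sigma(X_i)=0\) and
\begin{equation}\label{eq:order}
 w(Y)=1+(\sigma(Y)-m)_+,\qquad
 \sigma([Y,Z])=\sigma([Z,Y])=\sigma(Z)+w(Y)
 \quad\text{if }\sigma(Y)\le\sigma(Z).
\end{equation}
Let \(r(m)\) be the least number such that the brackets of weight at most
\(r(m)\) span \(\R^n\) at the origin.
\end{definition}

\begin{definition}[Regularity]
Let \(F_\sigma(x)\) be the span at \(x\) of the brackets of order at most
\(\sigma\). The origin is \emph{\(m\)-regular} if each \(\dim F_\sigma(x)\) is
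constant near the origin.
\end{definition}

Two classical integers are endpoints of this family. The \emph{degree of
nonholonomy} is the least \(p\) such that the brackets of length at most \(p\)
span \(\R^n\) at the origin. The \emph{derived flag} is
\(D_0=\operatorname{span}\{X_i\}\), \(D_{l+1}=D_l+[D_l,D_l]\), so that \(D_l\)
is spanned by the brackets of depth at most \(l\). Its \emph{length} is the
least \(s\) with \(D_s(0)=\R^n\).

\begin{proposition}\label{prop:r}
The function \(r\) is continuous, nonincreasing and piecewise linear, and
\(r(0)\) is the degree of nonholonomy. If \(m\ge s-1\), then
\(r(m)=1+(s-m)_+\), and the origin is \(m\)-regular exactly when the derived
flag has constant rank near it.
\end{proposition}

\begin{proof}
By induction, the order of a bracket is continuous, nonincreasing and piecewise
linear in \(m\). It is at least the depth, and at \(m=0\) it is the length
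minus one. Hence only the finitely many brackets of depth less than \(r(0)\)
are needed to compute \(r(m)\), and the first sentence follows. If
\(m\ge s-1\), induction shows that order equals depth for brackets of depth at
most \(s\). All other brackets have order greater than \(s\).
\end{proof}

\begin{remark}
For a given \(m\), regularity holds on an open dense subset of the region where
the brackets span, because each rank is lower semicontinuous. It holds
everywhere, and for every \(m\), for left-invariant systems on Lie groups.
\end{remark}

\section{Bracket Characterization}

We treat algebraic decay first, illustrate it on three families of systems, and
then turn to exponential decay.

\subsection{Algebraic Decay and the Optimal Degree}

\begin{theorem}\label{thm:main}
Let \(m>0\) and \(\kappa>0\), and suppose that the origin is \(m\)-regular for
system~\eqref{eq:sys}. The following are equivalent.
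\begin{enumerate}
\item[(a)] Some Lipschitz feedback gives an \((m,\kappa)\) estimate.
\item[(b)] Some Lipschitz feedback gives a uniform \((m,\kappa)\) estimate.
\item[(c)] \(\kappa\le1/r(m)\).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In coordinates adapted to the orders, a coordinate of weight \(w\) is bounded
by the \(w\)th power of the envelope in \eqref{eq:est}. At \(t=t_0\) this gives
(c).

For the converse, one directly actuated coordinate \(x_1\) serves as a memory.
An error of size \(R^w\) is copied into \(x_1\) and amplified to size \(R\). A
Lipschitz law does this in time \(O(\log(1/R))\). The stored value then sets
the amplitude of nested loops, which cancel the error in time \(O(R^{-m})\).
Uniformity in \(t_0\) requires such maneuvers to run at all scales at once,
although they share the single coordinate \(x_1\). This is possible because
copying and amplification can be arranged to leave much smaller states exactly
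unchanged, and because the fractions of time they take are summable over the
scales. Appendix~\ref{app:main} contains the full proof.
\end{proof}

\begin{corollary}\label{cor:degree}
Suppose that the derived flag has constant rank near the origin and length
\(s\ge1\). No Lipschitz feedback gives a degree-\(m\) estimate with \(m<s\), and
some Lipschitz feedback makes the origin uniformly degree-\(s\) stable.
\end{corollary}

\begin{proof}
Take \(\kappa=1\). By Proposition~\ref{prop:r} and Theorem~\ref{thm:main},
degree \(s\) is attained uniformly and no degree in \((s-1,s)\) is attained. A
degree-\(m\) estimate implies one of every larger degree \cite{narter}, so all
\(m<s\) are excluded.
\end{proof}

\begin{remark}
The proof that (a) implies (c) uses one initial time and only the bound
\(\|u\|\le L\|x\|\). It therefore covers discontinuous and dynamic control laws
that satisfy this bound.
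\end{remark}

\subsection{Examples}

\begin{example}
For the chained system
\[
 \dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_j=x_{j-1}u_1\quad(3\le j\le n),
\]
the nonzero brackets are \(X_1\) and \(\pm\operatorname{ad}_{X_1}^jX_2\), the
latter of order \(j\le n-2\). The origin is regular for every \(m\), and
\(r(m)=\max\{n-1-m,1\}\). The case \(n=3\) is locally equivalent to the
integrator and to the unicycle. There the best decay with a proportional
transient is \(1/t\), and the least overshoot compatible with decay \(1/t^2\)
is \(\|x_0\|^{2/3}\).
\end{example}

\begin{example}
A unicycle towing \(N\) on-axle trailers has a derived flag of ranks
\(2,3,\dots,N+3\) at every configuration \cite{pasillas}. By
Corollary~\ref{cor:degree}, its optimal degree is \(N+1\) at every
configuration. This includes the singular ones, where the degree of nonholonomy
rises as high as the Fibonacci number \(F_{N+3}\) \cite{jean}.
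\end{example}

\begin{example}
On the group of unipotent upper triangular matrices of size \(d+1\), let
\(X_i\) be the left-invariant field of the matrix unit \(E_{i,i+1}\). A nonzero
bracket of length \(p\) equals some \(\pm E_{i,i+p}\), and every way of
parenthesizing produces it. Hence \(r(0)=d\), while the optimal degree is only
\(\lceil\log_2d\rceil\). For \(d=4\), the best bracket of length four is
\([[X_1,X_2],[X_3,X_4]]\), of order \(2+(1-m)_+\), and
\[
 r(m)=\max\{4-2m,\ 3-m,\ 1\}.
\]
The chained system with \(n=5\) has the same degree of nonholonomy. Its optimal
degree is \(3\), whereas here it is \(2\).
\end{example}

\subsection{Exponential Decay}

At \(m=0\) regularity is unnecessary, and the inequality becomes strict.

\begin{theorem}\label{thm:exp}
Let system~\eqref{eq:sys} have degree of nonholonomy \(r=r(0)\ge2\) at the
origin. There are a Lipschitz feedback and constants \(c,\alpha,\delta>0\) such
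that
\begin{equation}\label{eq:exp}
 \|x(t,t_0,x_0)\|\le c\min\bigl\{\|x_0\|^{1/r},\,e^{-\alpha(t-t_0)}\bigr\}
 \qquad(t\ge t_0\ge0,\ \|x_0\|<\delta).
\end{equation}
This feedback gives a uniform \((0,\kappa)\) estimate for every
\(\kappa<1/r\). No Lipschitz feedback gives a \((0,\kappa)\) estimate with
\(\kappa\ge1/r\).
\end{theorem}

\begin{proof}[Proof sketch]
On \(|x_1|\ge\rho^2\), the map
\(x_1\mapsto\operatorname{sign}(x_1)|x_1|^{1/p}\) is produced by a uniformly
Lipschitz flow in time \(O(\log(1/\rho))\). A bounded number of loops with the
resulting amplitudes reduces an error \(\rho\) to \(\rho^{1+1/(2r)}\). Thus
\(\log(1/\rho)\) grows linearly in time. Conversely, a Lipschitz law needs time
to reach its overshoot, and an exponential envelope shrinks during that time.
This excludes \(\kappa=1/r\). Appendix~\ref{app:exp} contains the full proof.
\end{proof}

\section{Conclusion and Future Work}

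For driftless bracket-generating systems, the function \(r(m)\) gives the exact
trade-off between decay and overshoot under Lipschitz time-varying feedback.
This holds at regular points for \(m>0\), and at all points for \(m=0\). The
corresponding optimum for periodic feedback, or for feedback with bounded
derivatives of all orders, remains open here. So do the cases of singular
points with \(m>0\) and of systems with drift.

\appendix

\section{Tools for Both Proofs}\label{app:tools}

We write \(|\cdot|\) for the maximum norm and \(e^{tY}\) for the flow of \(Y\).
The constant \(C\) may change from line to line and never depends on the scale
\(R\) or \(\rho\). Since
\(\phi_m^\alpha(t;C\rho)\le C\phi_m^\alpha(t;\rho)\) for \(C\ge1\), estimate
\eqref{eq:est} is independent of the norm and of the local coordinates.

\subsection{Coordinates}

We may assume that \(X_1(0)\ne0\). Choose \(h\) with \(h(0)=0\) and
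\(X_1h=1\), and replace \(X_i\) by \(X_i-(X_ih)X_1\) for \(i\ge2\). This
invertible change of inputs preserves Lipschitz feedback. It also preserves the
spaces \(F_\sigma(x)\). Indeed, \(\sigma([Y,Z])\) is nondecreasing in
\(\sigma(Y)\) and \(\sigma(Z)\) and exceeds both. By the Leibniz rule, each new
bracket is then a smooth combination of old brackets of no greater order, and
conversely. Every bracket other than \(X_1\) now annihilates \(h\).

Choose brackets \(Y_1=X_1,Y_2,\dots,Y_n\), of orders
\(\sigma_1\le\dots\le\sigma_n\), such that for each \(\sigma\) the vectors
\(Y_b(0)\) with \(\sigma_b\le\sigma\) form a basis of \(F_\sigma(0)\). Let
\(w_b\) be the weight and \(p_b\) the length of \(Y_b\). Then \(w_n=r(m)\). We
use the coordinates
\[
 (x_1,\dots,x_n)\longmapsto e^{x_1Y_1}\circ\dots\circ e^{x_nY_n}(0).
\]
In them \(x_1=h\), and
\begin{equation}\label{eq:normal}
 X_1=\partial_1,\qquad X_ix_1=0\quad(i\ge2),\qquad Y_b(0)=\partial_b .
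\end{equation}
Extend the \(X_i\) to bounded fields on \(\R^n\) with bounded derivatives,
keeping \eqref{eq:normal}. Regularity has not been used so far.

\begin{lemma}\label{lem:coord}
Let the origin be \(m\)-regular, and let \(Z\) be a bracket with
\(\sigma(Z)<\sigma_b\). Near the origin,
\[
 |Zx_b|\le C\,H_b(x)^{\sigma_b-\sigma(Z)},\qquad
 H_b(x):=\max\{|x_c|^{1/w_c}:\sigma_c<\sigma_b\}.
\]
\end{lemma}

\begin{proof}
By regularity, a bracket of order \(\sigma\) is a smooth combination of the
\(Y_c\) with \(\sigma_c\le\sigma\). It thus suffices to treat \(Z=Y_c\) with
\(c\in S:=\{c:\sigma_c<\sigma_b\}\). Put \(H=H_b(x)\). By continuity we may
assume \(0<H\le1\).

Write \(\partial_d=\sum_cG_{dc}(x)Y_c\), so that \(G(0)=I\). The vector
\(\partial_d\) at \(x\) is the value at \(x\) of the field
\[
 (e^{\xi_1Y_1})_*\cdots(e^{\xi_{d-1}Y_{d-1}})_*Y_d
 \qquad\text{for }\xi=(x_1,\dots,x_{d-1}).
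\]
In the Taylor expansion of this field in \(\xi\), the coefficient of
\(\xi^\nu\) is a multiple of
\(\operatorname{ad}_{Y_1}^{\nu_1}\cdots
\operatorname{ad}_{Y_{d-1}}^{\nu_{d-1}}Y_d\).
By \eqref{eq:order}, this bracket has order \(\sigma_d+\sum_i\nu_iw_i\). Its
\(Y_c\)-component therefore vanishes identically unless
\(\sum_i\nu_iw_i\ge\sigma_c-\sigma_d\). For \(d\in S\) we have
\(|\xi_i|\le H^{w_i}\), so Taylor's formula gives
\[
 |G_{dc}|\le CH^{\sigma_c-\sigma_d}\qquad(d\in S,\ 1\le c\le n).
\]
Set \(\eta_c=H^{\sigma_c-\sigma_b}\,Y_cx_b\). For \(d\in S\), the identity
\(\partial_dx_b=0\) becomes
\[
 \sum_{c\in S}G_{dc}H^{\sigma_d-\sigma_c}\eta_c
 =-H^{\sigma_d-\sigma_b}\sum_{c\notin S}G_{dc}\,Y_cx_b=O(1).
\]
The matrix on the left has bounded entries. Its determinant equals that of
\((G_{dc})_{d,c\in S}\), which is close to \(1\). Hence \(\eta_c=O(1)\) for
\(c\in S\).
\end{proof}

\subsection{Nested loops}

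A \emph{word} is a finite sequence of letters \((i_l,\beta_l)\), with
\(\beta_l\in\R\). Its \emph{path of amplitude \(a\)} follows the fields
\(a\beta_lX_{i_l}\) in turn, each for unit time. By \eqref{eq:normal},
\(x_1(t)=x_1(0)+a\,g(t)\) along it, where \(g\) depends only on the word.

\begin{lemma}\label{lem:word}
Let \(Y\ne X_1\) be a bracket of length \(p\), and let \(M,B,\delta>0\). There
is \(C\) with the following property. For each \(R\in(0,1)\) and each sign,
there is a word of at most \(CR^{-m}\) letters, with \(|\beta_l|\le\delta\),
\(|g|\le\delta\) and \(g=0\) at the final time, whose paths of amplitude
\(a\in[0,BR]\) satisfy:
\begin{enumerate}
\item[(i)] The path from \(x\) ends within \(CR^M\) of
\(\exp\bigl(\pm(a/R)^pR^{w(Y)}Y\bigr)(x)\).
\item[(ii)] Up to an error \(CR^M\), any point of a path is obtained from any
other by at most \(C\) flows \(\exp(\theta R^{w(Z)}Z)\), where \(|\theta|\le C\)
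and \(Z\) is a sub-bracket of \(Y\), possibly \(Y\) itself.
\end{enumerate}
If \(m=0\), the word does not depend on \(R\).
\end{lemma}

\begin{proof}
For each integer \(J\ge2\) there are reals \(\theta_l',\theta_l''\),
\(1\le l\le q\), with \(\sum\theta_l'=\sum\theta_l''=0\), such that for any two
brackets \(Y',Y''\),
\begin{equation}\label{eq:product}
 e^{\theta_q''\eta Y''}\circ e^{\theta_q'\xi Y'}\circ\dots\circ
 e^{\theta_1''\eta Y''}\circ e^{\theta_1'\xi Y'}
 =e^{\xi\eta[Y',Y'']}+O\bigl((|\xi|+|\eta|)^{J}\bigr)
\end{equation}
uniformly on \(\R^n\) for bounded \(\xi,\eta\); compare \cite{laff,koseleff}.
To see this, note that the free nilpotent Lie group of step \(J\) on two
generators is generated by their one-parameter subgroups. The exponential of
their bracket is therefore such a product. The resulting formal identity says
that the two maps in \eqref{eq:product} have the same Taylor polynomial of
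degree \(J\) in \((\xi,\eta)\).

Put \(\mu(Y)=\min\{m,\sigma(Y)\}=\sigma(Y)+1-w(Y)\). We prove by induction on
\(Y\), for all \(M\), a variant of the lemma. In it the sign is replaced by any
\(\theta\) in a given bounded interval, the bound \(\delta\) is replaced by
\(C\), and the number of letters is at most \(CR^{-\mu(Y)}\). We also allow
\(Y=X_1\), without requiring the final value \(g=0\) in that case. For
\(Y=X_i\), the single letter \((i,\theta)\) works.

Let \(Y=[Y',Y'']\), with factors of lengths \(p',p''\). Changing the sign of
\(\theta\) if necessary, assume \(\sigma(Y')\le\sigma(Y'')\). By
\eqref{eq:order},
\[
 \nu:=w(Y')+w(Y'')-w(Y)=\mu(Y)-\mu(Y'')\ge0 .
\]
Let \(N=\lceil R^{-\nu}\rceil\) and
\[
 \xi=\frac{\theta R^{-\nu}}{N}(a/R)^{p'}R^{w(Y')},\qquad
 \eta=(a/R)^{p''}R^{w(Y'')}.
\]
Both are \(O(R)\), and \(N\xi\eta=\theta(a/R)^pR^{w(Y)}\). Take
\(J\ge M+\nu\). Replace each factor in \eqref{eq:product} by the word given by
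the induction hypothesis with precision \(M+\nu\). These words do not depend on
\(a\). Their concatenation realizes \(e^{\xi\eta Y}\) up to \(CR^{M+\nu}\).
Along it \(g\) is bounded and returns to zero, because the coefficients in
\eqref{eq:product} sum to zero.

Repeat this concatenation \(N\) times. The number of letters is at most
\(CR^{-\nu-\mu(Y'')}=CR^{-\mu(Y)}\). The maps \(e^{l\xi\eta Y}\), \(l\le N\),
are uniformly Lipschitz. A telescoping sum therefore bounds the error after
\(l\le N\) repetitions by \(CNR^{M+\nu}\le CR^M\). This proves (i).

Up to an error \(CR^M\), any point of the path is reached from the initial
point by one flow \(e^{l\xi\eta Y}\), at most \(2q\) factors of
\eqref{eq:product}, and part of a word for \(Y'\) or \(Y''\). The induction
hypothesis gives (ii) when one of the two points is the initial point.
Inverting the boundedly many flows gives (ii) in general.

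Finally, divide all coefficients by a large integer \(D\) and repeat the word
\(D^p\) times. This achieves the bound \(\delta\) and preserves (i) and (ii).
If \(m=0\), then \(\nu=0\) throughout, and \(R\) does not enter the word.
\end{proof}

\subsection{Drives, steps, and windows}

Let \(a:\R\to[0,BR]\) be Lipschitz, with compact support not containing \(0\).
Apply Lemma~\ref{lem:word} with \(\delta\operatorname{Lip}(a)\le1/2\). The map
\(v\mapsto v+a(v)g(t)\) is then an increasing bijection that is the identity
off the support of \(a\). Its inverse \(v(t,\cdot)\) is \(2\)-Lipschitz. During
the \(l\)th letter, apply
\[
 u_{i_l}=\beta_l\,a\bigl(v(t,x_1)\bigr),\qquad u_i=0\quad(i\ne i_l).
\]
Use the word of sign \(+\) on \(x_1>0\) and that of sign \(-\) on \(x_1<0\),
padded with zeros to equal length. We call this feedback a \emph{drive along
\(Y\) with amplitude \(a\)}. It is uniformly Lipschitz and vanishes unless
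\(x_1\in\operatorname{supp}a\). Its solution starting with \(x_1=v\) is the
path of amplitude \(a(v)\), and it ends with \(x_1=v\).

Because there is no drift, time can be reparametrized in each unit interval so
that the control vanishes at both ends. This multiplies the Lipschitz constant
by a fixed factor. We call the resulting unit pieces \emph{steps}. Steps can be
concatenated, or separated by pauses, without losing continuity in \(t\).

For \(0<2a\le b\), let \(\chi_{a,b}(v)\) be the even piecewise linear function
that equals \(1\) for \(2a\le|v|\le b\) and vanishes for \(|v|\le a\) and
\(|v|\ge2b\). The function \(v\chi_{a,b}(v)\) is \(3\)-Lipschitz. We also note
that a sum of \(L\)-Lipschitz functions with disjoint supports is
\(2L\)-Lipschitz.

Given \(\Lambda\ge4\) and \(D\ge2\Lambda\), let \(T_j\) be the least power of
two with \(T_j\ge D\Lambda^j\). Then \(2\le T_{j+1}/T_j\le2\Lambda\). The
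\emph{windows of index \(j\)} are the half-open intervals of length
\(\lfloor T_j/(2\Lambda)\rfloor\) that begin at the odd multiples of \(T_j\).
A window of index \(j+1\) begins at an even multiple of \(T_j\) and has length
at most \(T_j\). Hence \emph{windows of consecutive indices are disjoint}. An
interval of length \(3T_j\) contains a window of index \(j\), and meets at most
three windows of each index \(i\ge j\).

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Clearly (b) implies (a).

\subsection{Necessity}

Assume (a), fix \(t_0\), and put
\(E(t)=\phi_m^\alpha(t-t_0;|x_0|^\kappa)\). We show by induction on \(b\) that
\(|x_b(t)|\le CE(t)^{w_b}\) for all small \(x_0\). If \(w_b=1\), this is
\eqref{eq:est}. Otherwise \(1+\sigma_b=w_b+m\), and the induction hypothesis
gives \(H_b(x(t))\le CE(t)\). Since \(|u|\le CE\), Lemma~\ref{lem:coord} yields
\[
 |\dot x_b|\le CE^{1+\sigma_b}=CE^{w_b+m}
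 =-\frac{C}{\alpha w_b}\,\frac{d}{dt}E^{w_b}.
\]
Integrating over \([t,\infty)\), and using \(x(t)\to0\), completes the
induction. In particular, \(|x_n(t_0)|\le C|x_0|^{\kappa w_n}\). Letting
\(x_0\to0\) along the \(x_n\)-axis gives \(\kappa w_n\le1\), which is (c).

It remains to prove (b) for \(\kappa=1/w_n\), since smaller \(\kappa\) then
follow.

\subsection{A block that halves one box}

Let \(Q(R)=\{x:|x_b|\le R^{w_b}\text{ for all }b\}\). The \emph{coordinates of
scale \(R\)} are \(y_b=x_b/R^{w_b}\). For \(x\) near the origin, \(R\le1\), and
every sub-bracket \(Z\) of \(Y_1,\dots,Y_n\),
\begin{equation}\label{eq:triangular}
 |R^{w(Z)}Zy_c|\le C\Bigl(1+\max_{d<c}|y_d|\Bigr)^{w_n}.
\end{equation}
This is immediate if \(w_c\le w(Z)\). Otherwise it follows from
Lemma~\ref{lem:coord}, because \(\sigma_c-\sigma(Z)\ge w_c-w(Z)\). By
\eqref{eq:normal} we also have, for bounded \(y\),
\begin{equation}\label{eq:diagonal}
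 R^{w_b}Y_by_b=1+O(R),\qquad R^{w_b}Y_by_c=O(R)\quad(c<b).
\end{equation}
Integrating \eqref{eq:triangular} one coordinate at a time gives, for each
\(B\), a number \(\Gamma(B)\ge B\) with the following property. For small
\(R\), the flows \(\exp(\theta R^{w(Z)}Z)\), \(|\theta|\le B\), map
\(\{|y|\le B\}\) into \(\{|y|\le\Gamma(B)\}\). Define
\[
 B_1=1,\qquad B_b=\Gamma(B_{b-1}+1)+1,\qquad A=B_n,\qquad
 \eps=\frac{2^{-w_n}}{10+3n},
\]
and put \(\chi=\chi_{\eps,A}\) and \(\zeta(v)=\min\{1,(2-|v|/A)_+\}\).

The \emph{block of scale \(R\)} performs the following three operations for
each \(b=2,\dots,n\) in turn, and ends with one more clearing. The first two
use only \(u_1\). Write \(\lambda=R^{w_b-1}\).
\begin{enumerate}
\item \emph{Clearing.} Run \(\dot y_1=-\chi(y_1)y_1\) for time
\(\log(A/\eps)\).
\item \emph{Reading.} Run \(\dot y_1=-\chi_{\eps\lambda,A}(y_1)y_1\) for time
\(\log(1/\lambda)\). Then run
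\(\dot y_1=-\lambda\chi(y_b)y_b\,\zeta(y_1)\) for unit time. Then run the first
part backward.
\item \emph{Drive.} Drive along \(Y_b\) with amplitude
\(R\chi(y_1)|y_1|^{1/p_b}\) and precision \(M=w_n+1\).
\end{enumerate}
All steps are Lipschitz in \(x\), uniformly in \(R\). In particular, the middle
part of a reading is \(u_1=-\chi(x_b/R^{w_b})\,x_b\,\zeta(x_1/R)\). The block
has \(O(R^{-m})\) steps, of which \(O(\log(1/R))\) belong to readings.
Clearings and drives are supported in \(\eps R\le|x_1|\le2AR\). Readings are
supported in \(|x_1|\le2AR\). Every step vanishes on \(|x|\le\eps R^{w_n}\).

\begin{lemma}\label{lem:block}
There is \(C_0\ge1\) such that, for small \(R\), the block maps \(Q(R)\) into
\(Q(R/2)\) along paths in \(Q(C_0R)\). This remains true if any clearing or
drive that would leave the state at rest is replaced by an arbitrary motion of
size at most \(\eps\) in the coordinates \(y\).
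\end{lemma}

\begin{proof}
Suppose that \(|y|\le B_{b-1}\) before the operations of index \(b\). After the
clearing, \(|y_1|\le2\eps\) and \(|y|\le B_{b-1}+\eps\).

The first part of the reading acts on \(y_1\) by an odd increasing map \(P\)
with \(P(v)=\lambda v\) for \(2\eps\le|v|\le A\). Hence
\(|P(y_1)|\le2\eps\lambda\), and \(|P^{-1}(\lambda v)-v|\le2\eps\) for
\(|v|\le A\). Also \(|\chi(y_b)y_b-y_b|\le2\eps\), and \(\zeta=1\) throughout
the middle part. After the reading, therefore, \(|y_1+y_b|\le6\eps\) and
\(|y|\le B_{b-1}+1\).

By Lemma~\ref{lem:word}(i), the drive applies \(\exp(\theta R^{w_b}Y_b)\) with
\(\theta=\chi(y_1)^{p_b}y_1\), up to an error \(O(R)\) in \(y\). Here
\(|\theta+y_b|\le8\eps\). By \eqref{eq:diagonal}, and allowing for a
disturbance, we obtain \(|y_b|\le10\eps\) and \(|y|\le B_b\). Each \(y_c\) with
\(1<c<b\) has changed by at most \(3\eps\) during the three operations.

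After the final clearing, \(|y|\le(10+3n)\eps=2^{-w_n}\), so \(x\in Q(R/2)\).
The paths are bounded in \(y\) by Lemma~\ref{lem:word}(ii) and the definition
of \(\Gamma\).
\end{proof}

\subsection{The feedback}

Let \(K\) be a large integer, and then let \(R_0\) be small. Put
\(R_j=2^{-Kj}R_0\). \emph{Job \(j\)} consists of the \(K+2\) blocks of scales
\(R_j,R_j/2,\dots,R_{j+1}/2\), in this order. For \(j\ge-1\) define
\[
 V_j=\{x:|x_b|\le\eps(R_{j+1}/2)^{w_b}\text{ for all }b\}.
\]
We take \(K\) so large that
\begin{equation}\label{eq:K}
 \Lambda:=2^{Km}\ge4,\qquad 2AR_{j+2}<\eps R_{j+1}/2,\qquad
 Q(C_0R_{j+2})\subset V_j .
\end{equation}
Lemma~\ref{lem:fine} will impose one more lower bound on \(K\).

Job \(j\) is executed once in each window of index \(j\), according to the
following rule, defined by induction on \(j\). In each unit interval of the
window the job performs its next step, unless a job of smaller index is in the
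course of a reading. In that case it pauses. We say that a job \emph{starts}
when its first step begins.

For large \(D\), every job finishes within its window. Indeed, for some \(C'\)
independent of \(j\) and \(D\), job \(j\) has at most \(C'\Lambda^j\) steps, of
which at most \(C'(j+1)\) belong to readings. Whenever it pauses, some job
\(i<j\) performs a reading step. A window of index \(j\) meets at most
\(T_j/T_i\) windows of index \(i\). The time needed is thus at most
\[
 C'\Lambda^j+\sum_{i<j}\frac{T_j}{T_i}\,C'(i+1)\le\frac{3C'T_j}{D},
\]
which is less than the length of the window when \(D\) is large.

Let \(u\) be the sum of the controls of all jobs. The jobs active in a given
unit interval have indices at least two apart, and if one of them is reading,
it has the largest index among them. By \eqref{eq:K} their supports are
disjoint, so \(u\) is uniformly Lipschitz. Job \(j\) has controls of size
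\(O(R_j)\), so the sum converges uniformly and is continuous. Thus \(u\) is a
Lipschitz feedback.

\subsection{Interaction between scales}

To \emph{delete} a job means to set its controls to zero while keeping the
schedule of all jobs unchanged.

\begin{lemma}\label{lem:coarse}
Start at a time when no job of index at most \(j\) is in the course of a
reading. Suppose that the solution with these jobs deleted stays in \(V_j\) on
some time interval. Then on that interval the true solution agrees with it,
except during readings of these jobs, when only \(x_1\) differs and \(|x_1|\)
is no larger.
\end{lemma}

\begin{proof}
The clearings and drives of these jobs vanish on \(V_j\). So do the middle
parts of their readings. A reading therefore contracts \(x_1\) and then undoes
the contraction exactly. All jobs of larger index pause meanwhile. A reading
can itself be interrupted only by complete readings of smaller index, to which
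the same argument applies.
\end{proof}

\begin{lemma}\label{lem:fine}
If \(K\) is large enough, the following holds. Let \(l\ge1\) and
\(R_{l-1}/2\le R\le R_0\), and delete all jobs of index less than \(l\). In the
coordinates of scale \(R\), a solution starting at any time with \(|y|\le A\)
moves by at most \(\eps/2\) during a time \(3T_l\).
\end{lemma}

\begin{proof}
The controls vanish for \(|x_1|\ge2AR_l\), so \(y_1\) changes by at most
\(4AR_l/R\). The other coordinates change only during drives.

In the given time, job \(i\ge l\) has at most \(3n(K+2)\) drives and as many
readings. Cut its drives at the readings of jobs \(l,\dots,i-1\). This gives at
most \(3n(K+2)(i-l+1)\) pieces. During one piece, all other active controls
have support disjoint from that of the drive. Hence either the drive does not
move the state, or the state follows a segment of a single path of
Lemma~\ref{lem:word}, at a scale at most \(R_i\).

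By part (ii) of that lemma and \eqref{eq:triangular}, such a segment has
diameter at most \(CR_i/R\) in \(y\), as long as \(|y|\le A+1\). Here we use
\(w(Z)\ge1\) and \(M=w_n+1\), and \(C\) does not depend on \(K\). The total
displacement is therefore at most
\[
 C(K+2)\sum_{i\ge l}(i-l+1)\frac{R_i}{R}\le C(K+2)2^{-K}.
\]
For large \(K\) this is at most \(\eps/2\). In particular, the solution cannot
leave \(|y|\le A+1\).
\end{proof}

\begin{lemma}\label{lem:next}
Suppose that job \(j\) starts at time \(\tau_j\) with the state in \(Q(R_j)\).
Then the next start \(\tau_{j+1}\le\tau_j+3T_{j+1}\) of job \(j+1\) finds the
state in \(Q(R_{j+1})\). In between, the state stays in \(Q(C_0R_j)\).
\end{lemma}

\begin{proof}
While job \(j\) is in progress, jobs \(j\pm1\) are idle. Delete the jobs of
index at most \(j-2\). During a reading of job \(j\), nothing else acts. During
one of its clearings or drives, the slab \(|x_1|\le2AR_{j+2}\) and its
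complement are invariant. Outside the slab only job \(j\) acts. Inside it job
\(j\) vanishes, and Lemma~\ref{lem:fine} with \(l=j+2\) bounds the motion by
\(\eps/2\) at the scale of the current block.

Lemma~\ref{lem:block} therefore applies to each block in turn. The state stays
in \(Q(C_0R_j)\) and ends in \(Q(R_{j+1}/4)\). By \eqref{eq:K} and
Lemma~\ref{lem:coarse}, the same holds without the deletion.

From the end of this job until the next start of job \(j\) or job \(j+1\), both
are idle. Apply Lemma~\ref{lem:fine} with \(l=j+2\) and \(R=R_{j+1}\), and
Lemma~\ref{lem:coarse} to the jobs of index at most \(j-1\). They show that the
state stays in \(Q(R_{j+1})\subset V_{j-1}\). If job \(j\) starts again first,
repeat the argument. After finitely many repetitions, job \(j+1\) starts.
\end{proof}

\subsection{The estimate}

Fix \(t_0\ge0\) and \(x_0\ne0\) with \(|x_0|\le\frac\eps2(R_1/2)^{w_n}\). Let
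\(j\) be the largest index with
\[
 |x_0|\le\tfrac\eps2(R_{j+1}/2)^{w_n}.
\]
Then \(R_j\le C|x_0|^{1/w_n}\).

Every step of the jobs of index at most \(j\) vanishes at \(x_0\). While one of
these jobs is in the course of a reading, all jobs of larger index pause. The
state therefore rests at \(x_0\) until none of them is in the course of a
reading.

If job \(j\) is then in progress, job \(j+1\) is idle until it ends.
Lemma~\ref{lem:fine} with \(l=j+2\) and \(R=R_{j+1}/2\), together with
Lemma~\ref{lem:coarse}, keeps the state in \(V_j\) until that time. Once job
\(j\) is idle, the same two lemmas with \(l=j+1\) and \(R=R_j/2\) keep the
state in \(V_{j-1}\subset Q(R_j)\) until its next start
\(\tau_j\le t_0+3T_j\).

Lemma~\ref{lem:next} now applies inductively. For \(i\ge j\) and
\(t\in[\tau_i,\tau_{i+1}]\), and also for \(i=j\) and \(t\in[t_0,\tau_j]\),
\[
 |x(t)|\le C_0R_i,\qquad t-t_0\le6T_{i+1}\le CR_i^{-m}.
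\]
These intervals cover \([t_0,\infty)\). Hence
\(|x(t)|\le C\min\{|x_0|^{1/w_n},(t-t_0)^{-1/m}\}\), with \(C\) independent of
\(t_0\) and \(x_0\). Since \(\phi_m^1(t;\rho)=(\rho^{-m}+mt)^{-1/m}\), this is a
uniform \((m,1/w_n)\) estimate. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\subsection{Necessity}

Let \(d(x)\) be the infimum of \(\int\|u\|\,dt\) over controls steering \(x\) to
the origin. The ball--box theorem \cite{bellaiche} gives local coordinates \(z\)
and positive integers \(q_1\le\dots\le q_n=r\) such that \(d\) is comparable to
\(\max_b|z_b|^{1/q_b}\). In particular, \(d(x)\to0\) as \(x\to0\), and
\(d(x)\ge|x|^{1/r}/C\) along the \(z_n\)-axis.

Suppose that a Lipschitz feedback gives a \((0,\kappa)\) estimate, and take
\(t_0=0\). Gronwall's inequality gives \(|x(t)|\le|x_0|e^{Lt}\) for some \(L\).
Choose \(\theta\in(0,1)\) with \(\alpha':=(1-\theta)\alpha-\theta L>0\). The
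weighted geometric mean of the two bounds is
\[
 |x(t)|\le C|x_0|^{\theta+(1-\theta)\kappa}e^{-\alpha't}.
\]
Hence
\(d(x_0)\le\int_0^\infty\|u\|\,dt\le C|x_0|^{\theta+(1-\theta)\kappa}\), and so
\(\theta+(1-\theta)\kappa\le1/r\). As \(r\ge2\), this forces \(\kappa<1/r\).

\subsection{A block}

Use Appendix~\ref{app:tools} with \(m=0\), so that \(w_b=p_b\le r\).
Lemma~\ref{lem:coord} will not be needed. For small \(\rho\), put
\[
 \ell=\log(1/\rho),\qquad \chi=\chi_{\rho^2,\rho^{1/(2r)}},\qquad
 \gamma=1+\frac1{2r}.
\]
The block of scale \(\rho\) performs the following operations for each
\(b=2,\dots,n\) in turn, with \(p=p_b\). It ends with operation~1 once more.
\begin{enumerate}
\item Run \(\dot x_1=-\chi(x_1)x_1\) for time \(\ell\).
\item Run \(\dot x_1=-\chi(x_b)x_b\) for unit time.
\item Run \(\dot x_1=\ell^{-1}\chi(x_1)\,x_1\log(1/|x_1|)\) for time
\(\ell\log p\).
\item Drive along \(Y_b\) with amplitude \(\chi(x_1)|x_1|\) and precision
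\(M=2p\).
\item Run operation 3 backward.
\end{enumerate}
The block has \(O(\ell)\) steps. They are uniformly Lipschitz, because
\(\log(1/|x_1|)\le2\ell\) on the support of \(\chi\). They have size
\(O(\rho^{1/(2r)})\) and vanish for \(|x|\le\rho^2\).

Multiply all controls by \(\min\{1,(2-|x|\rho^{-1/(3r)})_+\}\). They remain
uniformly Lipschitz, and for small \(\rho\) they are now supported in
\(\rho^2\le|x|\le\rho^{1/(4r)}\). The total motion during a block is
\(O(\ell\rho^{1/(2r)})\), which is less than \(\frac12\rho^{1/(3r)}\). Thus the
cutoff does not affect solutions starting in \(|x|\le\frac12\rho^{1/(3r)}\),
and the norm of any other solution at most doubles.

Consider operations 3--5 without the cutoff, starting with \(x_1=v\), where
\(|v|<1\). Operation~3 preserves the sign of \(x_1\) and raises \(|x_1|\) to at
most \(|v|^{1/p}\). Equality holds if \(2\rho^2\le|v|\le2\rho\), since then
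\(\chi=1\) along the solution. Lemma~\ref{lem:word}(i), with \(R\) equal to the
amplitude, shows that operation~4 applies \(e^{\theta Y_b}\) up to an error
\(O(v^2)\). Here \(\theta\) lies between \(0\) and \(v\), and \(\theta=v\) if
\(2\rho^2\le|v|\le2\rho\). Operation~5 restores \(x_1=v\). Two properties
follow.

\emph{Contraction. The block maps \(|x|\le\rho\) into \(|x|\le\rho^\gamma\).}
Inductively, operations 1 and 2 give \(v=-x_b+O(\rho^2)\) and
\(|v|\le2\rho\). During operation~4 we have
\(Y_b=\partial_b+O(\rho^{1/r})\). Hence \(x_b\) becomes \(O(\rho^{1+1/r})\), and
each \(x_c\) with \(c\ne1,b\) changes by \(O(\rho^{1+1/r})\). The last operation
gives \(|x_1|\le2\rho^2\). For small \(\rho\) this proves the claim.

\emph{Gain. A solution that is at \(\bar x\), \(|\bar x|\le1\), at any moment of
a block has norm at most \(C|\bar x|^{1/r}\) for the rest of the block, and at
most \(C|\bar x|\) at its end.}
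Operations 1 and 2 at most double the norm, and complete runs of 3--5 were
described above. Suppose that the solution starts inside operation~3. Extend it
backward to the beginning of that operation, which does not increase \(|x_1|\),
and apply the same description. If it starts inside operation~4, only a bounded
number of uniformly Lipschitz steps remain in that operation, so the norm grows
by a bounded factor. Operation~5 does not increase the norm.

\subsection{The feedback and the estimate}

Choose \(K\) with \(\Lambda:=\gamma^K>8r\). Let \(\rho_0\) be small, and put
\(\rho_{j+1}=\rho_j^\Lambda\). Job \(j\) now consists of the \(K\) blocks of
scales \(\rho_j,\rho_j^\gamma,\dots,\rho_j^{\gamma^{K-1}}\). It maps
\(|x|\le\rho_j\) into \(|x|\le\rho_{j+1}\), has \(O(\Lambda^j)\) steps, and is
supported in
\[
 \mathcal A_j=\{\rho_{j+1}^2\le|x|\le\rho_j^{1/(4r)}\}.
\]
The choice of \(\Lambda\) gives
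\begin{equation}\label{eq:separate}
 \rho_{j+1}^{1/(4r)}<\rho_j^2 ,
\end{equation}
so annuli whose indices differ by at least two are disjoint. Take \(D\) large,
and execute job \(j\) without pauses at the beginning of each window of index
\(j\). Simultaneous jobs have disjoint supports, so the sum of their controls is
a Lipschitz feedback. While job \(j\) runs, \(\mathcal A_j\) and the two
components of its complement are invariant, and only job \(j\) acts on
\(\mathcal A_j\).

Suppose that job \(i\) starts at \(\tau_i\) with \(|x|\le\rho_i\). Either the
state lies in \(\mathcal A_i\) and follows this job, or it remains in
\(|x|<\rho_{i+1}^2\). In both cases \(|x|\le\rho_{i+1}\) when the job ends. By
\eqref{eq:separate}, jobs of index at most \(i-1\) vanish on this ball, and jobs
of index at least \(i+2\) preserve it. Further runs of job \(i\) return the
state to it. Hence job \(i+1\) starts at a time
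\(\tau_{i+1}\le\tau_i+3T_{i+1}\) with \(|x|\le\rho_{i+1}\). On
\([\tau_i,\tau_{i+1}]\) we have \(|x|\le\rho_i^{1/(4r)}\), and no job of index
less than \(i\) moves the state.

Now fix \(t_0\) and \(0<|x_0|<\rho_1^2\). Let \(j\) be the largest index with
\(|x_0|<\rho_{j+1}^2\). If job \(j\) is in progress at \(t_0\), the state
remains in \(|x|<\rho_{j+1}^2\) until it ends. Up to the next start
\(\tau_j\le t_0+3T_j\) of job \(j\), the state is moved only by jobs of larger
index, and \eqref{eq:separate} keeps it in \(|x|<\rho_j^2\). The preceding
paragraph then applies for all \(i\ge j\). For \(t\in[\tau_i,\tau_{i+1}]\), and
also for \(i=j\) and \(t\in[t_0,\tau_j]\), we get
\[
 |x(t)|\le\rho_0^{\Lambda^i/(4r)},\qquad
 t-t_0\le6T_{i+1}\le12D\Lambda^{i+1}.
\]
Thus \(|x(t)|\le e^{-\alpha(t-t_0)}\) with
\(\alpha=\log(1/\rho_0)/(48rD\Lambda)\).

It remains to bound the overshoot. By maximality of \(j\) and
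\eqref{eq:separate}, \(\rho_{j+3}^{1/(4r)}<|x_0|\). Therefore
\(|x(t)|\le|x_0|\) for \(t\ge\tau_{j+3}\), and all jobs of index at least
\(j+3\) are supported in \(|x|\le|x_0|\). The interval \([t_0,\tau_{j+3}]\) has
length \(O(T_j)\), so it meets a bounded number of blocks of jobs \(j\),
\(j+1\) and \(j+2\). A block that moves the state is the only one acting on it
for as long as that block lasts. By the gain property, the norm is at most
\(C|x_0|\) between such blocks and at most \(C|x_0|^{1/r}\) during them. This
proves \eqref{eq:exp}.

Finally, for \(\kappa<1/r\), the minimum in \eqref{eq:exp} is at most
\(\|x_0\|^\kappa e^{-(1-\kappa r)\alpha(t-t_0)}\). This gives a uniform
\((0,\kappa)\) estimate. \qed

\end{document}
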